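# Which aggregation functions admit efficient rule selection?

Claude

*Autonomous unpublished manuscript*

## Abstract

A large collection of association rules can be summarized by a subset that predicts a right-hand side well. Davis, Schwarz and Terzi proposed maximizing the true positives of this subset under a budget on its false positives. They showed that the problem is polynomial when the votes of the rules are averaged, and NP-hard when one applicable rule suffices for a prediction.

In this paper we determine how far their framework extends. We consider every efficiently computable, nondecreasing function that turns the fraction of applicable rules into a prediction probability and respects unanimous votes. Assuming NP ⊄ BPP, exactly three such functions admit a finite approximation ratio in polynomial time: their two, and unanimity. For every other function, one cannot even decide efficiently whether a nonzero expected number of true positives is achievable within the budget. If both counts may be off by an arbitrarily small constant fraction of the database, the boundary moves: assuming P ≠ NP, the problem is then tractable exactly when the function is continuous.

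## 1 Introduction

Rule-mining algorithms typically report more rules than an analyst can read. Davis, Schwarz and Terzi [4] suggested keeping a subset that predicts the right-hand side well, and observed that the quality of a subset depends on how its rules are combined.

As an example, suppose that we keep the rules {foreign} → {fraud}, {night} → {fraud} and {new device} → {fraud}. Two of them apply to the payment {foreign, night}. The 1-RULE function of [4] predicts fraud, and the AVERAGECHOICE function of [4] predicts it with probability 2/3. One could also take a majority vote, demand unanimity, or consult two randomly chosen rules.

For AVERAGECHOICE, a best subset can be found by dynamic programming. For 1-RULE the problem is NP-hard [4]. It is natural to hope that functions close to AVERAGECHOICE can be optimized at least approximately. We show that this fails however close they are.

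**1.1 The problem** Fix an efficiently computable, nondecreasing function $g$ with $g(0)=0$ and $g(1)=1$. If a fraction $x$ of the selected rules apply to a transaction, we predict the right-hand side with probability $g(x)$. For which $g$ can a good set of rules be selected in polynomial time? For a database of $n$ transactions, the answers are as follows.

| Function | Exact solution | Approximation within the budget |
|---|---|---|
| AVERAGECHOICE | polynomial [4] | ratio 1 |
| 1-RULE | NP-hard [4] | ratio $n$ is achievable |
| Unanimity | NP-hard | ratio $n$ is achievable |
| **Every other $g$** | **not polynomial unless NP ⊆ BPP** | **no finite ratio unless NP ⊆ BPP** |

The last row is our main result, and it assumes neither smoothness nor continuity. For the same functions and under the same assumption, ratio $n^{1-\varepsilon}$ is impossible even when the candidates are all the rules that pass a support and a confidence threshold. Finally, if P ≠ NP, an additive error of $\varepsilon n$ in both counts is achievable for every fixed $\varepsilon>0$ exactly when $g$ is continuous.

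The main difficulty is that the problem has no cardinality constraint. Adding a rule changes the denominator of every vote, and an arbitrary $g$ may react irregularly. A reduction must therefore control the number of selected rules through false positives alone.

**1.2 Roadmap** Section 2 fixes notation, and Section 3 defines the problems and states the results. Section 4 proves the lower bounds for a strict budget, and Section 5 treats additive error. Section 6 discusses earlier work and Section 7 concludes.

## 2 Preliminaries

Let $T$ be a database of $n$ transactions, possibly with repetitions. Let $\mathcal R$ be a set of $m$ rules with the same right-hand side $Y$. A transaction is *positive* if it contains $Y$ and *negative* otherwise. The rule $X\to Y$ *applies* to the transactions that contain $X$.

We identify a transaction with its sign and the set $A\subseteq\mathcal R$ of rules that apply to it. Every list of signed subsets arises from a database: give each rule $r$ its own item $x_r$, and let the rule be $\{x_r\}\to Y$, where $Y$ is one further item. All our constructions use this encoding.

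**2.1 Rule-aggregation functions**

**DEFINITION 2.1.** A *vote function* is a nondecreasing function $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$, such that $g(j/s)$ can be computed within error $1/M$ in time polynomial in $s$ and $M$.

For nonempty $S\subseteq\mathcal R$, the *value* of a transaction $A$ is
$$g(S,A)=g\big(|A\cap S|/|S|\big).$$
We set $g(\emptyset,A)=0$. The expected numbers of true and false positives are
$$\mathrm{TP}(S)=\sum_{A\text{ positive}}g(S,A),\qquad \mathrm{FP}(S)=\sum_{A\text{ negative}}g(S,A).$$

**EXAMPLE 2.1.** The 1-RULE, AVERAGECHOICE and unanimity functions are
$$g_1(x)=\mathbf I_{x>0},\qquad g_{avg}(x)=x,\qquad g_{all}(x)=\mathbf I_{x=1}.$$
We call these three functions *basic*. Majority, $x^2$, $\min(1,2x)$ and $0.99x+0.01x^2$ are not basic.

The function $g$ is fixed throughout, and constants may depend on it. In reductions we assume that the input is sufficiently large.

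## 3 Problem definitions

**PROBLEM 3.1.** [$g$-RULE SELECTION] *Given $T$, $\mathcal R$ and a rational $\mathbf B\ge0$, call $S\subseteq\mathcal R$ feasible if $\mathrm{FP}(S)\le\mathbf B$. Find a feasible set that maximizes $\mathrm{TP}(S)$.*

We write OPT for the maximum. The cases $g_1$ and $g_{avg}$ are Problems 3.1 and 3.2 of [4]. The basic functions are easy to place.

**PROPOSITION 3.1.** *Problem 3.1 is solvable in polynomial time for $g_{avg}$. For $g_1$ and $g_{all}$ it is NP-hard and has a polynomial-time $n$-approximation.*

*Proof.* The algorithm for $g_{avg}$ and the hardness for $g_1$ are Propositions 3.2 and 3.1 of [4].

For the hardness of $g_{all}$, let the rules be the vertices of a graph. Create a negative transaction $\mathcal R\setminus e$ for each edge $e$ and a positive transaction $\mathcal R\setminus\{v\}$ for each vertex $v$. With $\mathbf B=0$, the nonempty feasible sets are the vertex covers, and $\mathrm{TP}(S)=m-|S|$.

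For ratio $n$, it suffices to find a feasible set with one true positive whenever one exists. For $g_1$, try all single rules. For $g_{all}$, try $S=A$ for every positive transaction $A$. This works because $\emptyset\ne S\subseteq A$ implies $\mathrm{FP}(A)\le\mathrm{FP}(S)$. ∎

Our main theorem shows that this list is complete.

**THEOREM 3.1.** *Let $g$ be a vote function that is not basic. Unless NP ⊆ BPP, no polynomial-time algorithm, even a randomized one, decides whether $\mathrm{OPT}>0$ or approximates $g$-RULE SELECTION within any finite ratio. The ratio may depend on the instance.*

Some of the instances behind Theorem 3.1 contain rules of support zero, which a mining algorithm would not report. Hardness persists without them.

**THEOREM 3.2.** *Let $g$ be a vote function that is not basic, and fix $\varepsilon,c\in(0,1)$. Unless NP ⊆ BPP, $g$-RULE SELECTION has no polynomial-time $n^{1-\varepsilon}$-approximation. This holds even if $\mathcal R$ consists of all rules $X\to Y$, $X\neq\emptyset$, that have confidence at least $c$ and meet a given positive support threshold in $T$.*

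An analyst may be willing to miss both targets slightly, which leads to a second problem.

**PROBLEM 3.2.** [$(g,\varepsilon)$-RULE SELECTION] *Given an instance of Problem 3.1, find $S$ with $\mathrm{TP}(S)\ge\mathrm{OPT}-\varepsilon n$ and $\mathrm{FP}(S)\le\mathbf B+\varepsilon n$.*

**THEOREM 3.3.** *If the vote function $g$ is continuous on $[0,1]$, then Problem 3.2 is solvable in polynomial time for every fixed $\varepsilon>0$. Otherwise, it is NP-hard for some fixed $\varepsilon>0$.*

## 4 Lower bounds for RULE SELECTION problems

Call $g$ *flat* if $\liminf_{x\downarrow0}g(x)/x^{64}=0$. If $g$ is not flat, then by monotonicity $g(x)\ge c_gx^{64}$ on $[0,1]$ for some $c_g>0$. We treat the two cases together with the following convention.

- If $g$ is flat, put $z=0$ and call every nonempty set of rules *admissible*.
- Otherwise, put $z=1$. There is then one distinguished rule $r^*$, and a set is *admissible* if it contains $r^*$.

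Rules other than $r^*$ are *ordinary*. Both lower bounds follow from the next statement.

**PROPOSITION 4.1.** *Let $g$ be a vote function that is not basic. A randomized polynomial-time algorithm maps instances of an NP-complete problem to a set of rules, a list of negative transactions and a budget. With probability at least $0.99$, a feasible admissible set exists if and only if the input is a yes-instance.*

In Sections 4.1–4.3 we assume that $g$ is **not affine on the open interval $(0,1)$**. We build a false-positive count with three terms. The first depends only on $|S|$ and favors large sets. The second charges for selected vertices of a graph, at slightly less than the rate at which the first term rewards them. The third charges for edges between selected vertices. Section 4.4 handles the remaining functions.

### 4.1 A penalty for small rulesets

Choose $p$ uniformly from $[0,1]$. Form a random transaction $A$ by including each ordinary rule independently with probability $p$, and by including $r^*$ if $z=1$. For an admissible set $S$ of size $s$,
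$$\mathbb E[g(S,A)\mid p]=\varphi_s(p):=\mathbb E\,g\!\left(\frac{z+\mathrm{Bin}(s-z,p)}{s}\right).$$
All integrals below are over $[0,1]$.

We regard $g$ as a mixture of thresholds. Let $y$ be uniform in $(0,1)$, so that $g(x)=\Pr[g(x)>y]$, and put
$$\theta=\inf\{x:g(x)>y\},\qquad H(t)=\mathbb E(1-\theta)^t\quad(t\ge1).$$
Since $g$ is not constant on $(0,1)$, we have $\Pr[0<\theta<1]>0$. Hence $H$ is positive, and
$$\Lambda:=\mathbb E\,\theta(1-\theta)>0.$$
For a given $s$, let $J$ be the largest $j\in\{0,\dots,s-1\}$ with $g(j/s)\le y$. Then $J\le\theta s\le J+1$.

**LEMMA 4.1.** *For an integer $h\ge1$, let $\rho_h(p)=h(1-p)^{h-1}$. Then $\int\rho_hg=H(h)$ and*
$$\int\rho_h\varphi_s=\mathbb E\prod_{i=0}^{h-1}\frac{s-J+i}{s+1-z+i}.\tag{4.1}$$
*These two integrals differ by at most $h^2/s$. Consequently, $\int q\varphi_s=\int qg+O(1/s)$ for every fixed polynomial $q$.*

*Proof.* The first identity follows from $\int_\theta^1\rho_h=(1-\theta)^h$.

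The function $\rho_h$ is the density of the minimum of $h$ independent uniform points. Under this density, $\mathrm{Bin}(s-z,p)$ counts how many of $s-z$ further uniform points lie below the minimum. The event $z+\mathrm{Bin}(s-z,p)>J$ says that the $h$ points all lie among the $s+h-J-1$ largest of the $s-z+h$ points. Its probability is $\binom{s+h-J-1}{h}/\binom{s-z+h}{h}$, which gives (4.1).

Each factor in (4.1) lies in $[0,1]$, and its distance from $1-\theta$ is
$$\frac{|\theta s-J+\theta i-(1-\theta)(1-z)|}{s+1-z+i}\le\frac hs.$$
This gives the bound $h^2/s$. The last claim holds because the $\rho_h$ span the polynomials. ∎

We now choose a weight for which the error term is positive at every size.

**LEMMA 4.2.** *There are a constant $C$ and a polynomial $\rho$ with integer coefficients and $\rho\ge1$ on $[0,1]$, such that $f(s)=\int\rho\varphi_s$ and $f_\infty=\int\rho g$ satisfy*
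$$1/s\le f(s)-f_\infty\le C/s\qquad\text{for all }s\ge1.$$

*Proof.* It suffices to find $h$ and $c>0$ with $\int\rho_h\varphi_s\ge H(h)+c/s$ for all $s$. By Lemma 4.1, the polynomial $\rho=\rho_1+\lceil2/c\rceil\rho_h$ then works.

*Case $z=1$.* Take $h=2$. Since $J\le\theta s$, the product in (4.1) is at least
$$(1-\theta)\frac{(1-\theta)s+1}{s+1}=(1-\theta)^2+\frac{\theta(1-\theta)}{s+1}.$$
So $c=\Lambda/2$ works.

*Case $z=0$.* For $0<u\le1$ we have $\Pr[\theta<u]\le g(u)$, and therefore $H(u^{-2})\le g(u)+e^{-1/u}$. Since $g$ is flat, $t^{32}H(t)$ takes arbitrarily small values. This function is continuous and positive, so for a suitable $X$ its minimum over $[1,X]$ is attained at some $t^*>4$. Let $h=\lfloor t^*\rfloor\ge4$.

By Hölder's inequality, $\ln H$ is convex. Thus for $1\le t<h$,
$$\frac{\ln H(h)-\ln H(t)}{h-t}\le\frac{\ln H(t^*)-\ln H(t)}{t^*-t}\le-32\,\frac{\ln(t^*/t)}{t^*-t}\le-16\,\frac{\ln(h/t)}{h-t}.$$
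For the last step, write $\frac{\ln(x/t)}{x-t}=\int\frac{du}{t+u(x-t)}$. Replacing $x=h$ by $x=t^*$ at most doubles the denominator. We conclude that
$$H(t)\ge(h/t)^{16}H(h)\qquad(1\le t\le h).\tag{4.2}$$

Let $t_s=\sum_{i=0}^{h-1}s/(s+i)$, which lies in $[1,h]$. We have $1-\lambda\theta\ge(1-\theta)^\lambda$ for $0<\lambda\le1$. So (4.1) gives
$$\int\rho_h\varphi_s=\frac{s}{s+h}\,\mathbb E\prod_{i=0}^{h-1}\Big(1-\frac J{s+i}\Big)\ge\frac{s}{s+h}H(t_s).\tag{4.3}$$
By Cauchy–Schwarz and the telescoping bound $j^{-2}\le(j-\frac12)^{-1}-(j+\frac12)^{-1}$,
$$t_s^2\le hs^2\sum_{i=0}^{h-1}\frac1{(s+i)^2}\le\frac{h^2s^2}{(s-\frac12)(s+h-\frac12)}.$$
Since $h\ge4$, the last denominator is at least $s^2+hs/4$. Hence $(h/t_s)^{16}\ge(1+h/(4s))^8\ge1+2h/s$. Combining this with (4.2) and (4.3),
$$\int\rho_h\varphi_s\ge\frac{s+2h}{s+h}H(h)\ge H(h)+\frac{H(h)}{2s}.$$
So $c=H(h)/2$ works. ∎

### 4.2 Charging for rules and for pairs of rules

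For an ordinary rule $v$, let $\xi_v=\mathbf I_{v\in A}-p$.

**LEMMA 4.3.** *There are a polynomial $w(p)=\pm p^j$ and functions $L,Q$ such that, for every admissible $S$ of size $s$ and all distinct ordinary rules $u,v$,*
$$\mathbb E[\xi_v\,g(S,A)]=\mathbf I_{v\in S}\,L(s),\qquad \mathbb E[w(p)\xi_u\xi_v\,g(S,A)]=\mathbf I_{u,v\in S}\,Q(s).$$
*Moreover, $L\ge0$, $L(s)=\Lambda/s+O(s^{-2})$, $|Q|\le1$ and $Q(s)=\kappa/s^2+O(s^{-3})$, where $\kappa>0$ is a constant.*

*Proof.* Condition on $p$. If $v\notin S$, then $\xi_v$ has mean zero and is independent of the other factors, so both expectations vanish. The same holds for $u$.

For rules in $S$, we use the usual expression of the derivatives of a Bernstein polynomial by finite differences:
$$\mathbb E[\xi_vg(S,A)\mid p]=\frac{p(1-p)\varphi_s'(p)}{s-z},\qquad \mathbb E[\xi_u\xi_vg(S,A)\mid p]=\frac{p^2(1-p)^2\varphi_s''(p)}{(s-z)(s-z-1)}.$$
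These formulas define $L$ and $Q$. We set them to zero for sizes too small to contain the rules in question. Monotonicity of $g$ gives $L\ge0$, and $|Q|\le1$ is immediate.

Integration by parts and Lemma 4.1 give
$$(s-z)L(s)=\int(2p-1)\varphi_s=\int(2p-1)g+O(1/s)=\Lambda+O(1/s).$$
Let $\psi=w\,p^2(1-p)^2$. Two integrations by parts give
$$(s-z)(s-z-1)Q(s)=\int\psi''\varphi_s=\kappa+O(1/s),\qquad\text{where }\kappa=\int\psi''g.$$

It remains to find $j$ with $\kappa\ne0$, since the sign of $w$ is free. Suppose that there is none. Let $q$ be any polynomial orthogonal to $1$ and $p$ on $[0,1]$. Its second antiderivative $\int_0^p(p-t)q(t)\,dt$ has double zeros at $0$ and $1$. It is therefore a linear combination of the polynomials $p^{j+2}(1-p)^2$, and so $\int qg=0$.

Thus $g$ is orthogonal to all shifted Legendre polynomials of degree at least two, and it is affine almost everywhere. Being monotone, it is affine on $(0,1)$, contrary to our assumption. ∎

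### 4.3 The reduction

We reduce from INDEPENDENT SET. Let $G=(V,E)$ have $N$ vertices, and let $1\le k\le N$ be the target size. Put
$$D=N^7,\qquad\sigma=D^{-2},\qquad\eta=D^{-3},\qquad\tau=\sigma N^{-4}.$$
Note that $N^2\eta=\tau/N$.

**Choosing the size.** The function $f$ need not be convex or monotone, so we pick a size at which it has an approximate supporting line. By Lemma 4.2, $f(D)+\sigma D\le f_\infty+(C+1)/D$. Hence $f(s)+\sigma s$ attains its minimum at some $s\le(C+1)D$. Evaluating these values approximately, we find in polynomial time an integer $K\le(C+1)D$ with
$$f(s)\ge f(K)+\sigma(K-s)-\eta\qquad\text{for all }s\ge1.\tag{4.4}$$
Since $1/K\le f(K)-f_\infty\le(C+1)/D+\eta$, we have $K=\Theta(D)$.

**The rules and their weights.** Create one ordinary rule for each vertex, and $K-k$ further rules, which include $r^*$ if $z=1$. Let $a=(\sigma-\tau)K/\Lambda=O(1/D)$ and $b=N^{-2}$, and define
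$$\omega(p,A)=\rho(p)+a\sum_{v\in V}\xi_v+b\,w(p)\sum_{uv\in E}\xi_u\xi_v.$$
We have $\rho\ge1$, $aN=o(1)$ and $b|E|\le1/2$. So $0\le\omega\le\omega_0$ for an integer constant $\omega_0$.

Let $S$ be admissible and of size $s$, and suppose that it contains $\ell$ vertices, which span $e$ edges. By Lemma 4.3,
$$\Phi(S):=\mathbb E[\omega(p,A)\,g(S,A)]=f(s)+a\ell L(s)+be\,Q(s).\tag{4.5}$$
Put $\Phi_0=f(K)+(\sigma-\tau)k$.

**LEMMA 4.4.** *If $G$ has an independent set of size $k$, then some admissible $S$ has $\Phi(S)\le\Phi_0+O(\tau/N)$. Otherwise, every admissible $S$ has $\Phi(S)\ge\Phi_0+\tau-O(\tau/N)$.*

*Proof.* For $|s-K|\le2N$, Lemma 4.3 gives $aL(s)=\sigma-\tau+O(N\eta)$. Hence
$$a\ell L(s)=(\sigma-\tau)\ell+O(\tau/N).\tag{4.6}$$
For the first claim, take $k$ independent vertices and all $K-k$ further rules. Then $s=K$, $\ell=k$ and $e=0$, and (4.5) and (4.6) give the bound.

Now assume that $G$ has no independent set of size $k$. Let $s_0$ be a constant such that $Q(s)\ge\kappa/(2s^2)$ for $s\ge s_0$. We distinguish three ranges of $s$.

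*Range 1: $s<s_0$.* Here $\Phi(S)\ge f_\infty+1/s_0-bs_0^2$. This exceeds $\Phi_0+\tau=f_\infty+O(1/D)$.

*Range 2: $s_0\le s<K-2N$.* The last two terms of (4.5) are nonnegative. By (4.4), $\Phi(S)\ge f(K)+2N\sigma-\eta\ge\Phi_0+\tau$.

*Range 3: $s\ge K-2N$.* Only $K-k$ rules are not vertices, so $K-s\ge k-\ell$. In particular $s\le K+N$. By (4.4)–(4.6),
$$\Phi(S)\ge\Phi_0+\tau(k-\ell)+be\,Q(s)-O(\tau/N).$$
If $\ell<k$, we are done. If $\ell\ge k$, then $e\ge1$ and $be\,Q(s)=\Omega(N^2\tau)$. This is larger than $(N+1)\tau$, while $\tau(k-\ell)\ge-N\tau$. ∎

**The database.** Perform $M$ independent trials. In each trial, draw $(p,A)$ and keep $A$ as a negative transaction with probability $\omega(p,A)/\omega_0$.

For a fixed admissible $S$, a trial adds to $\mathrm{FP}(S)$ a number in $[0,1]$ with mean $\Phi(S)/\omega_0$. Apply Hoeffding's inequality and a union bound over the at most $2^m$ admissible sets. For a suitable $M=O(m/\tau^2)$, with probability at least $0.99$,
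$$\Big|\frac{\omega_0}{M}\mathrm{FP}(S)-\Phi(S)\Big|\le\frac\tau4\qquad\text{for all admissible }S.$$
Set $\mathbf B=M(\Phi_0+\tau/2)/\omega_0$. By Lemma 4.4, a feasible admissible set then exists exactly when $G$ has an independent set of size $k$.

**Running time:** We have $m=O(N^7)$ and $\tau=N^{-18}$, so the instance has polynomial size. The numbers $f(s)$ can be computed to any inverse-polynomial accuracy, because they are explicit rational combinations of the values $g(j/s)$. The same holds for $\Lambda=\int(2p-1)g$, by Riemann sums. Using $O(\log N)$ bits of precision for $p$, $a$ and $\Phi_0$ changes the mean of a trial, and $\mathbf B/M$, by $o(\tau)$. The margins above absorb these errors.

This proves Proposition 4.1 when $g$ is not affine on $(0,1)$.

### 4.4 Mixtures of the basic functions

If $g$ is affine on $(0,1)$, then $g=\alpha g_1+\beta g_{avg}+\gamma g_{all}$ with nonnegative coefficients that sum to $1$. Since $g$ is not basic, at least two coefficients are positive. Thus $\alpha+\beta>0$ and $g(x)\ge(\alpha+\beta)x$, so $z=1$. The coefficients can be approximated from $g(1/3)$ and $g(2/3)$. Both reductions below are deterministic.

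**Case 1: $\alpha,\beta>0$.** We reduce from CLIQUE with target $k\ge2$. The rules are $r^*$ and the edges of the graph. Let $K=\binom k2+1$. Choose a polynomially bounded integer $W>m(k+3)/\alpha$, and a nonnegative integer $U$ within $1$ of $\alpha WK^2/\beta$. The negative transactions are:

- for each vertex, the set of its incident edges;
- for each edge $e$, $W$ copies of $\{e\}$;
- $U+W+2$ copies of $\{r^*\}$.

Suppose that an admissible set has size $s\ge2$ and that its edges touch $u$ vertices. Then
$$\mathrm{FP}(S)=c_0+\alpha u+\alpha Ws+\beta U/s,\qquad c_0=\alpha(U+2)+\beta(W+2).$$
For $s=1$ the right-hand side is a lower bound. Choose $\mathbf B$ within $\alpha/4$ of
$$c_0+\alpha(k+\tfrac12)+\alpha WK+\beta U/K.$$

If $s\ne K$, then $S$ is infeasible, because
$$(\alpha Ws+\beta U/s)-(\alpha WK+\beta U/K)\ge\alpha W\frac{(s-K)^2}{s}-2>k+1.$$
If $s=K$, then $S$ is feasible exactly when its $\binom k2$ edges touch at most $k$ vertices, that is, when they form a $k$-clique.

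**Case 2: $\gamma>0$ and exactly one of $\alpha,\beta$ is positive.** We reduce from VERTEX COVER with $N$ vertices and target $k\le N$. The rules are $r^*$ and the vertices. Choose an integer $W=O(N)$ with $\gamma W>N+1$. The negative transactions are:

- $\{v\}$ for each vertex $v$;
- $W$ copies of $\mathcal R\setminus e$ for each edge $e$;
- if $\beta>0$, also $W$ copies of the two-element set $e$ for each edge $e$.

Suppose that an admissible set contains $\ell$ vertices and leaves $j$ edges uncovered. Then
$$\mathrm{FP}(S)=W|E|(\alpha+\beta)+\gamma Wj+\chi(\ell),\qquad\chi(\ell)=\alpha\ell+\frac{\beta\ell}{\ell+1}.$$
The function $\chi$ is increasing, $\chi(k+1)-\chi(k)=\Omega(N^{-2})$, and $\chi(k+1)<\gamma W$. Choose $\mathbf B$ so that $\mathbf B-W|E|(\alpha+\beta)$ lies strictly between $\chi(k)$ and $\chi(k+1)$. Then $S$ is feasible exactly when $j=0$ and $\ell\le k$.

This completes the proof of Proposition 4.1. ∎

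### 4.5 Adding the positive transactions

*Proof of Theorem 3.1.* Add one positive transaction to the instance of Proposition 4.1, namely $\mathcal R$ if $z=0$ and $\{r^*\}$ if $z=1$. Then $\mathrm{TP}(S)>0$ exactly when $S$ is admissible. So deciding whether $\mathrm{OPT}>0$ decides the NP-complete problem with bounded error. An algorithm with a finite ratio does so too, because it returns an admissible set exactly when $\mathrm{OPT}>0$. ∎

*Proof of Theorem 3.2.* Let the instance of Proposition 4.1 have $n_0$ transactions, and put $q=\lceil1/(1-c)\rceil(m+n_0)$. Add $2q$ positive transactions, and let each rule apply to a different $q$-element subset of them. If $z=0$, also add the positive transaction $\mathcal R$. If $z=1$, add $W=(m+n_0)^{\lceil66/\varepsilon\rceil}$ positive copies of $\{r^*\}$.

Every rule $\{x_r\}\to Y$ has support at least $q+1-z$, and confidence at least $q/(q+n_0)\ge c$. Every rule with two or more items on its left-hand side has support at most $q-z$. So $\mathcal R$ is exactly the mined collection for the support threshold $q+1-z$.

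Suppose that a feasible admissible set exists. If $z=0$, then $\mathrm{OPT}>0$, so an approximate solution is nonempty. If $z=1$, then $\mathrm{OPT}\ge c_gWm^{-64}$, while a set without $r^*$ has $\mathrm{TP}\le2q$. The quotient is $\Omega(W/(m+n_0)^{65})$, which exceeds $n^{1-\varepsilon}$ because $n=O(W)$.

In both cases, an $n^{1-\varepsilon}$-approximation returns an admissible set exactly when a feasible one exists. ∎

## 5 RULE SELECTION with additive error

In this section we prove Theorem 3.3.

### 5.1 An algorithm for continuous functions

We use the standard sampling argument of Althöfer [1] and Lipton and Young [10]. Choose $\nu>0$ such that $|x-x'|\le\nu$ implies $|g(x)-g(x')|\le\varepsilon/4$, and let $k=\lceil1/(\varepsilon\nu^2)\rceil$.

If an optimal set has more than $k$ rules, replace it by a random $k$-element subset. For each transaction, the fraction of applicable rules keeps its mean and has variance at most $1/(4k)$. By Chebyshev's inequality, the expected absolute change in the value of the transaction is at most $\varepsilon/4+1/(4k\nu^2)\le\varepsilon/2$. So for some subset the absolute changes sum to at most $\varepsilon n/2$. Hence some set of at most $k$ rules has $\mathrm{TP}\ge\mathrm{OPT}-\varepsilon n/2$ and $\mathrm{FP}\le\mathbf B+\varepsilon n/2$.

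The algorithm estimates both counts within $\varepsilon n/8$ for every set of at most $k$ rules. Among the sets with estimated FP at most $\mathbf B+3\varepsilon n/4$, it returns one with the largest estimated TP. This set solves Problem 3.2.

**Running time:** There are $O(m^k)$ sets, and each is evaluated in polynomial time.

### 5.2 Hardness for discontinuous functions

Consider 3CNF formulas with $N$ variables and $M=5N/3$ clauses, in which every clause has three distinct variables and every variable occurs in five clauses. Feige [7] showed that, for some $\delta\in(0,1)$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which at most $(1-\delta)M$ clauses can be satisfied.

Write $\mathrm{tp}(S)$ and $\mathrm{fp}(S)$ for the average values of the positive and the negative transactions. In the constructions below, every literal is a rule. The *assignment of $S$* makes a variable true exactly when its positive literal is in $S$.

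**LEMMA 5.1.** *Let $g$ be discontinuous. There are constants $P>0$ and $F\ge0$, and a polynomial-time construction of rules and transactions from a formula, in which each sign accounts for at least $n/4$ transactions. For every sufficiently small fixed $\zeta>0$ and all large $N$:*

1. *If the formula is satisfiable, some nonempty $S$ has $\mathrm{tp}(S)\ge P-\zeta/4$ and $\mathrm{fp}(S)\le F+\zeta/4$.*
2. *If a nonempty $S$ has $\mathrm{tp}(S)\ge P-\zeta$ and $\mathrm{fp}(S)\le F+\zeta$, then its assignment satisfies more than $(1-\delta)M$ clauses.*

*Proof.* **A jump at $x_0\in(0,1)$.** Let $F<P$ be the left and right limits of $g$ at $x_0$. The *local* rules are the literals and two rules $d_C,d'_C$ for each clause $C$. There are also $N^2$ *universal* rules, which apply to every transaction, and $N^2$ *idle* rules, which apply to none. The transactions have the following local parts:

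- positive: $\{d_C,d'_C\}$ and $C\cup\{d_C\}$ for each clause $C$;
- negative: $\{d_C\}$ for each clause $C$, and $\{x,\bar x\}$ for each variable $x$.

For (1), select the true literals and all rules $d_C,d'_C$. Each negative transaction contains exactly one of these $N+2M$ rules, and each positive transaction contains at least two. Choose an integer $s=O(N)$ such that $x_0s>1$, $(1-x_0)s\ge N+2M$, and $x_0s$ is not an integer. One of any two consecutive integers meets the last condition. Add $\lfloor x_0s\rfloor-1$ universal rules, and then idle rules until the size is $s$. Now negative transactions have vote fraction below $x_0$ and positive ones above $x_0$. So $\mathrm{fp}\le F$ and $\mathrm{tp}\ge P$.

For (2), let $S$ have size $s$ and contain $u$ universal rules. A transaction with $j$ selected local rules has value $v_j=g(\min\{1,(u+j)/s\})$, where $0\le j\le4$. In particular, $v_0\le F+\zeta$ and $v_4\ge P-\zeta$. For $3\zeta<P-F$, this forces $u/s\le x_0\le(u+4)/s$.

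Each local rule lies in at most five of the $2M$ positive transactions. Hence $P-\zeta\le v_0+5s/(2M)$, and so $s=\Omega(N)$. For large $N$, all $v_j$ therefore lie in $[F-\zeta,P+\zeta]$.

Let $\mu=(P+F)/2$. Call a transaction *bad* if it is negative with value above $\mu$, or positive with value at most $\mu$. Call it *good* otherwise. By Markov's inequality, at most a fraction $4\zeta/(P-F)$ of the transactions of each sign are bad. For small $\zeta$, there are thus fewer than $\delta M/5$ bad transactions.

Some transaction $\{d_C,d'_C\}$ is good, so $v_2>\mu$. Every good negative transaction therefore contains at most one selected local rule.

Consider a clause $C$ for which $C\cup\{d_C\}$, $\{d_C\}$ and the transactions of its three variables are all good. The first has a larger value than the second, so $S$ contains a literal of $C$. It does not contain the opposite literal, so the assignment satisfies $C$. Each bad transaction excludes at most five clauses from this argument, which proves (2).

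**A jump at $0$.** Let $P=\lim_{x\downarrow0}g(x)>0$ and $F=P/2$. The rules are the $2N$ literals. The negative transactions are the $2N$ singletons. The positive transactions are the clauses and the pairs $\{x,\bar x\}$.

The true literals of a satisfying assignment give $\mathrm{tp}\ge P$ and $\mathrm{fp}=g(1/N)/2$, which tends to $F$. This proves (1).

For (2), let $s=|S|$. From $\mathrm{fp}(S)\ge sP/(2N)$ we get $s\le(1+2\zeta/P)N$. Each rule lies in at most six positive transactions, so $\mathrm{tp}(S)\ge P-\zeta$ forces $s=\Omega(N)$. Every positive transaction then has value at most $g(3/s)\le P+\zeta$. It follows that $S$ is disjoint from at most a fraction $2\zeta/P$ of them.

Thus $O(\zeta N)$ clauses and variables have no selected literal. By the upper bound on $s$, only $O(\zeta N)$ variables have two. The assignment therefore violates $O(\zeta N)$ clauses, which is less than $\delta M$ for small $\zeta$.

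**A jump at $1$.** The function $\bar g(x)=1-g(1-x)$ has a jump at $0$. Take its instance, with constants $\bar P,\bar F$, complement every transaction, and exchange the signs. For nonempty $S$ we have $g(S,\mathcal R\setminus A)=1-\bar g(S,A)$. So both claims hold with $P=1-\bar F$ and $F=1-\bar P$. ∎

To finish the proof of Theorem 3.3, fix a small $\zeta<P$ and a rational $F'\in[F+\zeta/4,F+\zeta/2]$. Let $\mathbf B$ be $F'$ times the number of negative transactions, and let $\varepsilon=\zeta/8$.

If the formula is satisfiable, then by (1) every solution of Problem 3.2 has $\mathrm{tp}\ge P-3\zeta/4>0$ and $\mathrm{fp}\le F+\zeta$. By (2), its assignment satisfies more than $(1-\delta)M$ clauses. Counting the satisfied clauses therefore distinguishes the two cases of Feige's theorem. ∎

## 6 Related work

The closest work is that of Davis, Schwarz and Terzi [4], who introduced the budgeted problem and analyzed $g_1$ and $g_{avg}$. Kolaitis, Popa and Qian [9] study the selection of Horn rules whose conclusions are combined by union. They relate error minimization to RED-BLUE SET COVER [2], for which Chlamtáč, Makarychev and Vakilian [3] give an $\tilde O(m^{1/3})$-approximation. In our terms, this line of work concerns the single function $g_1$.

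Selecting a subset of voting classifiers is known as ensemble pruning. Tamon and Xiang [13] showed that pruning a boosted ensemble is hard even to approximate. Hardness for an individual function such as majority is therefore to be expected. Our contribution is the classification of all vote functions, including arbitrarily small smooth perturbations of the tractable one.

Related questions arise in committee elections. Skowron [12] evaluates committees through the decision rule that they apply to their members' votes. Faliszewski, Skowron, Slinko and Talmon [5] prove NP-hardness for a broad family of counting rules when the committee size is part of the input. Faliszewski, Slinko and Talmon [6] study the complexity of several specific rules when the size is free. Hemaspaandra and Hemaspaandra [8] give a dichotomy over all scoring protocols for a different problem, manipulation. We are not aware of an earlier classification for selection with free size and a false-positive budget.

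Several of our tools are standard. These are the derivative formulas for biased product measures in Lemma 4.3 (see [11]), sparsification by sampling [1, 10], and the hardness of bounded-occurrence satisfiability [7]. The main new ingredient is the control of $|S|$ through Lemma 4.2 and the supporting line (4.4).

## 7 Conclusions

We classified budgeted rule selection over all vote functions. If NP ⊄ BPP, the polynomial-time result of [4] extends to no other vote function, and unanimity is the only addition to the two functions of [4] that admits a finite approximation ratio. If P ≠ NP, arbitrarily small additive error is achievable exactly for the continuous functions.

Two questions remain open. The first is whether the sampling step of Section 4.3 can be derandomized, which would give Theorem 3.1 for deterministic algorithms under P ≠ NP. The second concerns aggregation functions that use absolute vote counts or rule confidences, which lie outside our model.
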